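# THE SECOND-ORDER TERM IN TAIL PROBABILITIES OF GAUSSIAN RANDOM FIELDS WHOSE BALLS FORM A VC CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The probability that a continuous centered Gaussian field exceeds a high level is a normal tail probability times a prefactor, which measures the effective number of independent variables in the field. We give an entropy formula for the logarithm of this prefactor, sharp up to a factor $1\pm\varepsilon$ on the entropy and an additive constant. The only structural assumption is that the balls defined by the correlation function form a Vapnik–Chervonenkis (VC) class. Under the same assumption on the canonical balls, we obtain a version of the majorizing measure theorem with asymptotically exact constant. We deduce that, for every Hölder field whose covariance is definable in an o-minimal structure, the prefactor at level $b$ is $b^{\mathfrak d+o(1)}$ for some $\mathfrak d$. No stationarity, nondegeneracy or doubling condition is needed.

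## 1 INTRODUCTION

Let $f$ be a centered Gaussian random field with continuous paths on a compact metric space $T$. Denote its standard deviation by $\sigma(t)$, and normalize so that $\max\sigma=1$. With $\Psi$ the standard normal tail, define $N(b)$ by

$$P\Big(\sup_{t\in T}f(t)>b\Big)=N(b)\Psi(b). \tag{1}$$

Our subject is the growth of $N(b)$ as $b\to\infty$.

For a fixed nondegenerate Gaussian vector, $N(b)$ tends to the number of coordinates of largest variance. This fact underlies the estimator with vanishing relative error in (Adler, Blanchet, and Liu 2008). Those authors interpret a smooth homogeneous field in $d$ dimensions as about $b^d$ weakly correlated variables. They also note that their finite-dimensional argument need not survive when correlations tend to one, and that the universal bounds on (1) are far apart. We ask how many variables a field is worth when nothing is assumed about its local form.

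The answer involves a softened metric entropy. Regard Gaussian variables as vectors in $L^2$. For a probability measure $\mu$ on finitely many of them, put

$$H_\mu(r)=\inf_\nu\int-\log\Big(\int e^{-|t-z|^2/2r^2}\,\nu(dz)\Big)\mu(dt), \tag{2}$$

where $\nu$ ranges over probability measures on $L^2$. Suppose that $f$ has unit variance and infinitely many distinct variables, and that the sets $\{t:\operatorname{Corr}(f(s),f(t))\ge c\}$ form a VC class. We prove that

$$\log N(b)\sim\sup_\mu\; b\int_0^{1/b}H_\mu(r)\,dr. \tag{3}$$

In words, one averages the entropy over all resolutions finer than $1/b$. The VC condition holds for:

- isotropic fields with a nonincreasing correlation function, however rough;
- fields with an ultrametric correlation distance;
- fields whose covariance is definable in an o-minimal structure, which includes every covariance written with algebraic operations, exponentials, logarithms and analytic functions restricted to compact boxes.

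**Thresholds for signal detection.** At a fixed significance level, the critical value of a Gaussian scan statistic lies within a bounded number of maximal standard deviations of $E\sup f$. A formula for $E\sup f$ can therefore set a threshold only if its constant is right. When the canonical balls form a VC class, we show that $E\sup f$ equals $\sup_\mu\int_0^\infty H_\mu(r)\,dr$ up to a factor $1\pm\varepsilon$ and a multiple of the diameter.

There are three contributions. The first is a dimension-free theorem for Gaussian vectors with VC balls (Theorem 6), which contains the statement about $E\sup f$. The second is (3), extended to arbitrary variance functions (Theorem 9). The third is the existence of $\lim\log N(b)/\log b$ for all Hölder fields with definable covariance (Theorem 10). These results concern $\log N(b)$. They do not determine $N(b)$ up to a factor $1+o(1)$, and their additive constants are not explicit.

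Section 2 collects definitions and tools, and Section 3 reviews earlier work. Section 4 treats Gaussian vectors, Section 5 continuous fields, and Section 6 definable covariances. Section 7 contains examples.

## 2 ENTROPY, INFORMATION AND VC DIMENSION

A finite Gaussian family is written $\langle t,Z\rangle$, $t\in S\subset\mathbb R^n$, where $Z$ has the standard normal law $\gamma$.

**Definition 1** *A subset $S$ of a Hilbert space has ball dimension at most $V$ if the sets $\{t\in S:|t-s|\le c\}$, for $s\in S$ and $c\ge0$, shatter no set of more than $V$ points.*

This property passes to subsets, translates and dilates. We use it only through the following fact. Suppose that $S$ is finite, that $|t|\le R$ on $S$, that $Q$ is a probability measure on $S$, and that $0<\epsilon<1$. Then $S$ can be split into at most $(C/\epsilon)^p$ cells such that

$$\int\langle t-t',x\rangle^2\,Q(dx)\le\epsilon^2R^4\quad\text{whenever $t,t'$ share a cell.} \tag{4}$$

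Here $C$ and $p$ depend only on $V$. Indeed, the subgraphs of the functions $x\mapsto|x-t|^2$ are the complements of the sets in the class dual to the balls. They therefore form a VC class (Assouad 1983), and the functions have polynomial covering numbers in $L^2(Q)$ (van der Vaart and Wellner 1996, Theorem 2.6.7). Splitting also by the value of $|t|^2$ gives (4).

**Definition 2** *For a subset $S$ of a Hilbert space, let*

$$\mathcal E_b(S)=\sup_\mu\;b\int_0^{1/b}H_\mu(r)\,dr,$$

*where $\mu$ ranges over the finitely supported probability measures on $S$.*

Since $H_\mu$ is nonnegative and nonincreasing, $\mathcal E_b$ is nondecreasing in $b$ and $\mathcal E_b/b$ is nonincreasing.

Write $K(\cdot|\cdot)$ for relative entropy, $I$ for mutual information, and $d_2$ for the quadratic Wasserstein distance. We use the variational inequality

$$E_PF\le K(P|Q)+\log E_Qe^F, \tag{5}$$

which is an equality when $dP\propto e^FdQ$, and the transport inequality $d_2(P,\gamma)^2\le2K(P|\gamma)$ of (Talagrand 1996).

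For $\theta\sim\mu$ independent of $Z$, let $Y_s=\sqrt s\,\theta+Z$, $J(s)=I(\theta;Y_s)$ and $m(s)=E|\theta-E(\theta|Y_s)|^2$. The function $m$ is nonincreasing, and

$$J(s)=\frac12\int_0^sm(x)\,dx=\frac s2E|\theta|^2-K(\operatorname{law}Y_s\,|\,\gamma). \tag{6}$$

The first equality is from (Guo, Shamai, and Verdú 2005). The identities also hold conditionally on any $A$ such that $(\theta,A)$ is independent of $Z$. Observations of strengths $s$ and $s'$ with independent noises are equivalent to one of strength $s+s'$.

Call a random vector $\xi$ *subgaussian* if $Ee^{\langle h,\xi\rangle}\le e^{|h|^2/2}$ for all $h$. Such a vector has mean zero and covariance at most the identity. The next lemma restates the classical optimality conditions of rate–distortion theory (Berger 1971).

**Lemma 3** *For finitely supported $\mu$,*

$$H_\mu(r)=\min\Big\{I(\theta;z)+\frac{E|\theta-z|^2}{2r^2}\Big\},$$

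*where the minimum is over pairs $(\theta,z)$ with $\theta\sim\mu$. There is a minimizer for which $z$ takes finitely many values and, given $z$, the vector $(\theta-z)/r$ is subgaussian.*

*Proof.* Let $k(t,z)=e^{-|t-z|^2/2r^2}$ and $k\nu(t)=\int k(t,z)\nu(dz)$. If $z\sim\nu$, then (5), applied given $\theta$, bounds the expression in braces below by $-\int\log k\nu\,d\mu$. Conversely, for any $\nu$, drawing $z$ from $k(\theta,z)\nu(dz)/k\nu(\theta)$ makes it at most $-\int\log k\nu\,d\mu$.

We may project $\nu$ onto the convex hull of the support of $\mu$. Compactness and Carathéodory's theorem then give a finitely supported minimizer $\nu$. Perturbing it towards a point mass shows that

$$\int\frac{k(t,z)}{k\nu(t)}\,\mu(dt)\le1\quad\text{for every }z.$$

The $\nu$-average of the left side is one, so equality holds at the atoms of $\nu$. The conditional law of $\theta$ given $z$ is thus $k(t,z)\mu(dt)/k\nu(t)$. The displayed inequality at $z+rh$ is the subgaussian bound. ∎

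The chain rule for mutual information now gives

$$J(r^{-2})\le H_\mu(r)\le I(\theta;A)+EH_{\mu_A}(r), \tag{7}$$

where $A$ is any random variable and $\mu_A$ is the law of $\theta$ given $A$. If $S$ is a union of $M$ sets of diameter at most $\Delta$, then also

$$-\log\iint e^{-|s-t|^2/4r^2}\mu(ds)\mu(dt)\le H_\mu(r)\le\log M+\frac{\Delta^2}{4r^2}. \tag{8}$$

For the upper bound, let $z$ be the conditional mean of $\theta$ given its set. For the lower bound, take an optimal $z$ and a conditionally independent copy $\theta'$ of $\theta$. Then $E|\theta-\theta'|^2=2E|\theta-z|^2$ and $I(\theta;\theta')\le I(\theta;z)$, and (5) applies.

## 3 KNOWN RESULTS ON EXCURSION PROBABILITIES

For a bounded centered Gaussian family with supremum $M$ and variances at most $\sigma^2$, the Borell–TIS inequality (Adler and Taylor 2007) and its exponential form state that, for $x\ge0$,

$$P(M>EM+x)\le e^{-x^2/2\sigma^2},\qquad Ee^{xM}\le e^{xEM+x^2\sigma^2/2}. \tag{9}$$

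These give only $0\le\log N(b)\le O(b)$. Entropy methods yield much better bounds for many classes of fields (Adler and Samorodnitsky 1987, Samorodnitsky 1991, Talagrand 1994), but no formula with a sharp constant of the generality of (3).

Under a prescribed local structure, $N(b)$ is known up to a factor $1+o(1)$, by the double sum method (Pickands 1969, Piterbarg 1995) or by the Euler characteristic (Adler and Taylor 2007). For further local models see (Dębicki, Hashorva, and Liu 2016, Novikov 2026) and the survey (Dębicki, Hashorva, and Rolski 2026). Where these results apply, they are more precise than ours. The algorithms of (Adler, Blanchet, and Liu 2012) and (Li and Liu 2015) estimate (1) numerically for classes of Hölder fields.

The closest general results hold up to universal factors. The majorizing measure theorem (Talagrand 1987) determines $E\sup f$ in this sense. A rate–distortion form is in (Liu 2025), and an approach through Gaussian estimation is in (Zadik 2026). The logarithm of the Wills functional (Vitale 1996),

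$$W(S)=E\sup_{t\in S}e^{\langle t,Z\rangle-|t|^2/2},$$

is characterized up to universal factors in (Mourtada 2023).

Sharp constants are known for particular models, notably the generalized random energy model and its nonhierarchical version (Bovier and Kurkova 2004, Bolthausen and Kistler 2006). Our proof extracts a hierarchy of that kind from any set of bounded ball dimension. Its main step is related to the all-or-nothing phenomenon in statistical estimation (Niles-Weed and Zadik 2020).

## 4 GAUSSIAN VECTORS OF BOUNDED BALL DIMENSION

Throughout this section, $\theta$ takes values in a finite set $S\subset\mathbb R^n$ of ball dimension at most $V$. No constant depends on $n$ or on the size of $S$.

We first show that a subgaussian shift supported on such a set is nearly invisible in Gaussian noise.

**Proposition 4** *For every $\delta>0$ there is $C=C(\delta,V)$ such that, if $\theta$ is subgaussian,*

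$$K(\operatorname{law}(\theta+Z)\,|\,\gamma)\le\delta E|\theta|^2+C.$$

*Proof.* Write $K_\theta$ for the left side. It suffices to prove that

$$K_\theta\le\delta R^2+C(1+a) \tag{10}$$

whenever $|\theta|\le R$ and $Ee^{\langle h,\theta\rangle}\le e^{a+|h|^2/2}$ for all $h$. To see this, let $L$ be the least integer $j\ge0$ with $|\theta|^2\le2^j$. Given $L=j$, we can use (10) with $R^2=2^j$ and $a=-\log P(L=j)$. Moreover $E2^L\le1+2E|\theta|^2$, and the entropy of $L$ is at most $(1+EL)\log2\le\log(2+4E|\theta|^2)$. Convexity of relative entropy then gives the proposition, after renaming $\delta$.

Suppose that (10) fails. Since $K_\theta\le R^2/2$, there is a sequence of examples with $R\to\infty$, $a=o(R^2)$ and $K_\theta\ge\delta R^2$. Put $q(s)=E|E(\theta|Y_s)|^2$. By (6), $K_\theta=\frac12\int_0^1q$. Along a subsequence, the monotone functions $q/R^2$ converge pointwise to some $\bar q$. We get a contradiction by showing that $\bar q(s)=0$ at each continuity point $s\in(0,1)$.

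Fix such an $s$. Write $Y=Y_s$, let $\mu_y$ be the law of $\theta$ given $Y=y$, and let $z(y)$ be its mean. Put $z=z(Y)$ and $\zeta=E(z|\theta)$. Note that $E\langle\theta,\zeta\rangle=q(s)\ge E|\zeta|^2$.

*Step 1: a little extra information hardly changes the estimate.* For any random variable $A$ and any $\eta>0$,

$$E|E(\theta|Y,A)|^2\le q(s+\eta)+\frac2\eta I(\theta;A|Y). \tag{11}$$

Indeed, let $G$ be a further observation of $\theta$ of strength $\eta$, with independent noise. By (6) and the chain rule,

$$\frac\eta2E|\theta-E(\theta|Y,A)|^2\ge I(\theta;G|Y,A)\ge I(\theta;G|Y)-I(\theta;A|Y),$$

and $I(\theta;G|Y)\ge\frac\eta2m(s+\eta)$.

*Step 2: the estimate hardly depends on the noise.* We claim that

$$E|z-\zeta|^2=o(R^2). \tag{12}$$

Fix $\kappa\in(0,1)$. With $Z'$ an independent standard normal vector, set

$$Y^\rho=\sqrt s\,\theta+\rho Z+\sqrt{1-\rho^2}\,Z',\qquad\tilde Y^\rho=\rho Y+\sqrt{1-\rho^2}\,Z'.$$

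Let $Q_Y$ be the average of $\mu_{\tilde Y^\rho}$ over $Z'$ and over $\rho$ uniform on $(1-\kappa,1)$. This measure depends only on $Y$. In a fixed enumeration of the partitions of $S$, choose the first with at most $(C/\epsilon)^p$ cells that satisfies (4) for $Q=Q_Y$ and $\epsilon=e^{-\kappa R^2}$. Let $A$ be the cell of $\theta$, and put

$$c=E(\theta|Y,A),\qquad g(\rho)=E\langle\theta-c,z(Y^\rho)\rangle.$$

Given $(\theta,Z)$, the vectors $Y^\rho$ and $\tilde Y^\rho$ are Gaussian with the same covariance, and their means differ by $(1-\rho)\sqrt s\,\theta$. For $1-\kappa<\rho<1$, the likelihood ratio therefore has second moment

$$\exp\Big(\frac{s(1-\rho)|\theta|^2}{1+\rho}\Big)\le e^{\kappa R^2}.$$

The point $c$ lies in the convex hull of the cell of $\theta$. Hence the Cauchy–Schwarz and Jensen inequalities and (4) give

$$\frac1\kappa\int_{1-\kappa}^1g(\rho)^2d\rho\le e^{\kappa R^2}E\int\langle\theta-c,x\rangle^2Q_Y(dx)\le e^{-\kappa R^2}R^4.$$

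Now expand $\theta-c$ and $z(Y)$ in Hermite polynomials of $Z$, for each value of $\theta$. Mehler's formula gives $g(\rho)=\sum_ka_k\rho^k$ with $\sum_k|a_k|\le R^2$. The functions $g/R^2$ thus form a normal family on the unit disc. Every limit vanishes on $(1-\kappa,1)$, and so vanishes identically. Consequently

$$g(0)=E\langle\theta-c,\zeta\rangle=o(R^2).$$

It follows that

$$E|z-\zeta|^2=E\langle\theta-z,\zeta\rangle\le g(0)+R\,(E|c-z|^2)^{1/2}.$$

Since $I(\theta;A|Y)\le p\kappa R^2+O(1)$ and $E|c-z|^2=E|c|^2-q(s)$, inequality (11) yields

$$\limsup R^{-2}E|z-\zeta|^2\le\big(\bar q(s+\eta)-\bar q(s)+2p\kappa/\eta\big)^{1/2}.$$

Letting $\kappa\to0$ and then $\eta\to0$ proves (12).

*Step 3: comparison with the subgaussian bound.* Fix a constant $\ell$, and let $U=\ell\zeta+Z''$ with independent standard normal $Z''$. By (12),

$$I(\theta;U|Y)\le\tfrac12\ell^2E|\zeta-z|^2=o(R^2).$$

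Using (6) and then (11), we obtain

$$\begin{aligned}I(\theta;U)&=I(\theta;Y)-I(\theta;Y|U)+I(\theta;U|Y)\\&\le\frac s2E|E(\theta|Y,U)|^2+o(R^2)\le\frac s2q(s+\eta)+o(R^2).\end{aligned}$$

Let $\hat\zeta=E(\zeta|U)$. Applying (6) to $\zeta$ gives $\frac12\ell^2E|\zeta-\hat\zeta|^2\le I(\theta;U)$, which is eventually at most $R^2$. Now apply (5), given $U$, to the function $\langle\hat\zeta,\cdot\rangle$:

$$I(\theta;U)\ge E\langle\theta,\hat\zeta\rangle-\tfrac12E|\hat\zeta|^2-a\ge\tfrac12q(s)-\sqrt2R^2/\ell-a.$$

Divide the two bounds by $R^2$, pass to the limit, and let $\eta\to0$ and $\ell\to\infty$. This gives $\bar q(s)\le s\bar q(s)$, so $\bar q(s)=0$. ∎

We next decompose an arbitrary law $\mu$ on $S$ into subgaussian pieces. Fix $0\le\lambda_0<\lambda_1<\cdots$, and write $\beta_k=\sqrt{\lambda_k}$. Let $z_0$ be given by Lemma 3 with $r=1/\beta_0$. If $\lambda_0=0$, take $z_0=E\theta$ and $H_\mu(\infty)=0$. Having defined $\mathcal F_{k-1}=\sigma(z_0,\dots,z_{k-1})$, obtain $z_k$ by applying Lemma 3, with $r=1/\beta_k$, to the law of $\theta$ given $\mathcal F_{k-1}$.

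Given $\mathcal F_k$, the vector $\beta_k(\theta-z_k)$ is subgaussian. In particular $z_k=E(\theta|\mathcal F_k)$ is a martingale. Put

$$D_k=E|\theta-z_k|^2,\qquad I_k=I(\theta;\mathcal F_k).$$

Then $\lambda_kD_k\le n$, which ensures that the series below converge. Optimality, and comparison of $z_k$ with the choice $z_{k-1}$, give

$$I_0+\tfrac12\lambda_0D_0=H_\mu(1/\beta_0),\qquad I_k-I_{k-1}\le\tfrac12\lambda_k(D_{k-1}-D_k). \tag{13}$$

Set $D(s)=D_k$ for $s\in[\lambda_k,\lambda_{k+1})$. Summing (13) and using $z_k$ in Lemma 3, we get

$$H_\mu(\lambda^{-1/2})\le H_\mu(1/\beta_0)+\frac12\int_{\lambda_0}^\lambda D(s)\,ds. \tag{14}$$

Conditioning on $\mathcal F_k$ can only reduce the estimation error. Proposition 4 and the conditional form of (6) therefore give

$$\frac12\int_0^{\lambda_k}(D_k-m(s))_+\,ds\le\delta\lambda_kD_k+C(\delta,V). \tag{15}$$

**Lemma 5** *For $0<\eta<1$, we have $H_\mu(1)\le(1+\eta)J(1)+C(\eta,V)$.*

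*Proof.* Take $\lambda_k=k/M$ for an integer $M$. By (14) and (15),

$$H_\mu(1)\le\frac{D_0}{2M}+\frac1{2M}\sum_{k=1}^MD_k\le\frac{D_0}{2M}+J(1)+M(\delta D_0+C).$$

Let $\tau=\eta/3$. Choosing $M$ and then $\delta$, we obtain

$$H_\mu(1)\le J(1)+\tau^2E|\theta-E\theta|^2+C(\tau,V).$$

Apply this to the law of $\theta$ given $Y_\tau$ and use (7). The result is $H_\mu(1)\le J(1+\tau)+\tau^2m(\tau)+C$. By (6), $J(1+\tau)\le(1+\tau)J(1)$ and $\tau m(\tau)\le2J(1)$. ∎

**Theorem 6** *For every $\varepsilon\in(0,1)$ and $V$ there is $C=C(\varepsilon,V)$ such that, for every finite set $S$ of ball dimension at most $V$ and every $b>0$,*

$$(1-\varepsilon)\mathcal E_b(S)-C\le\log W(bS)\le(1+\varepsilon)\mathcal E_b(S)+C.$$

*Proof.* By scaling, take $b=1$. Fix a small $\eta>0$, and use the decomposition with $\beta_k=(1+\eta)^k$ and $\delta=\eta^4$. The constants in $O(\eta)$ are absolute, while $C$ may depend on $\eta$ and $V$. Define

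$$B=\eta\sum_{k\ge1}\beta_kD_k,\qquad\Gamma=H_\mu(1)+\eta D_0+B.$$

*Step 1: $\Gamma$ approximates the entropy integral.* We claim that

$$\int_0^1H_\mu\le\Gamma\le(1+O(\eta))(J(1)+B)+C\le(1+O(\eta))\int_0^1H_\mu+C. \tag{16}$$

The first inequality follows by integrating (14), with $\lambda=r^{-2}$, over $0<r<1$. The second follows from $D_0\le2H_\mu(1)$ and Lemma 5. For the third, (15) gives, for $k\ge1$,

$$\int_{\beta_{k-1}}^{\beta_k}m(\beta^2)\,d\beta\ge(\beta_k-\beta_{k-1})D_k-\frac{\delta\lambda_kD_k+C}{\beta_{k-1}}.$$

Sum over $k$, and use (7), (6) and integration by parts:

$$\int_0^1H_\mu\ge\int_0^1J(r^{-2})\,dr=J(1)+\int_1^\infty m(\beta^2)\,d\beta\ge J(1)+(1-O(\eta))B-C.$$

*Step 2: the upper bound.* By (5),

$$\log W(S)=\max\big\{E\langle\theta,Y\rangle-\tfrac12E|\theta|^2-K_Y\big\},\qquad K_Y=K(\operatorname{law}Y|\gamma), \tag{17}$$

where the maximum is over all joint laws of $\theta\in S$ and $Y$ with $K_Y<\infty$. Take a maximizing pair, and let $\mu$ be the law of $\theta$. Generate the $z_k$ from $\theta$, conditionally independently of $Y$. Put

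$$u_k=z_0+\sum_{j=1}^k\beta_j(z_j-z_{j-1}).$$

Applying (5) given $\mathcal F_k$ yields

$$E\langle u_k,Y\rangle-\tfrac12E|u_k|^2\le K_Y+I(Y;\mathcal F_k)\le K_Y+I_k.$$

By (13) and the orthogonality of martingale increments, this implies $\sum_{j=0}^kx_j\le0$ for all $k$, where

$$x_0=E\langle z_0,Y\rangle-\tfrac12E|z_0|^2-K_Y-I_0,$$

$$x_j=\beta_jE\langle z_j-z_{j-1},Y\rangle-\lambda_j(D_{j-1}-D_j),\qquad j\ge1.$$

The weights $1/\beta_j$ decrease, so Abel summation gives $\sum_jx_j/\beta_j\le0$. Since $z_k\to\theta$ in $L^2$ and $E|\theta|^2=E|z_0|^2+D_0$, we obtain

$$\log W(S)\le I_0-\tfrac12D_0+\sum_{j\ge1}\beta_j(D_{j-1}-D_j)=\Gamma.$$

Now use (16).

*Step 3: the lower bound.* Let $\mu$ be arbitrary. Let $\omega_k\ge0$ be the supremum of $E\langle\theta-z_k,G\rangle$ over all couplings in which $G$ is standard normal given $\mathcal F_k$. Suppose that the conditional law $\gamma$ is replaced by an $\mathcal F_k$-measurable law $\pi$. By gluing couplings, the supremum changes by at most $(D_k\,Ed_2(\pi,\gamma)^2)^{1/2}$. In each use below, Proposition 4 and the transport inequality bound this change by

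$$e_k=\big(2D_k(\delta\lambda_kD_k+C)\big)^{1/2}\le2\eta^2\beta_kD_k+C/\beta_k.$$

In particular, $\sum_ke_k\le2\eta\Gamma+C$.

Let $\tilde\theta$ have the same law as $\theta$ given $\mathcal F_{k+1}$. With $Z$ independent, put

$$U=\beta_k(\tilde\theta-z_k)+Z,\qquad U'=\beta_k(\tilde\theta-z_{k+1})+Z.$$

Given $\mathcal F_{k+1}$, the vector $U'$ is a subgaussian shift of $Z$. We can therefore couple it with $\theta$, given $\mathcal F_{k+1}$, so that $E\langle\theta-z_{k+1},U'\rangle\ge\omega_{k+1}-e_k$. Both vectors in this inner product have conditional mean zero. Hence

$$E\langle\theta-z_k,U\rangle\ge\omega_{k+1}-e_k+\beta_k(D_k-D_{k+1}).$$

Given $\mathcal F_k$, the vector $U$ is also a subgaussian shift of $Z$, so the left side is at most $\omega_k+e_k$. Summing over $k$ gives

$$\omega_0\ge D_0+\frac B{1+\eta}-2\sum_ke_k.$$

Finally, let $Y=\tilde\theta+Z$, where $\tilde\theta$ has the law of $\theta$ given $\mathcal F_0$. Couple $Y$ with $\theta$, given $\mathcal F_0$, so that $E\langle\theta-z_0,Y-z_0\rangle\ge\omega_0-e_0$. By (6), $K_Y=\frac12E|\theta|^2-J(1)$. The expression in (17) is then at least

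$$J(1)+\omega_0-D_0-e_0\ge(1-O(\eta))\Gamma-C.$$

Use (16) and take the supremum over $\mu$. ∎

The law of $Y$ in the last step is a mixture of shifts towards a single random site. It is an exponentially tilted analogue of the sampler of (Adler, Blanchet, and Liu 2008). For a nearly optimal $\mu$, the proof shows that its relative entropy with respect to the zero-variance law for $W(S)$ is at most $2\varepsilon\mathcal E_1(S)+C$. This does not by itself bound the variance of an estimator.

**Corollary 7** *Let a separable centered Gaussian family, viewed as a subset $S$ of $L^2$, have ball dimension at most $V$ and diameter $\Delta<\infty$. Put $\mathcal M=\sup_\mu\int_0^\infty H_\mu(r)\,dr$. Then, for $0<\varepsilon<1$, its supremum $M$ satisfies*

$$(1-\varepsilon)\mathcal M-C(\varepsilon,V)\Delta\le EM\le(1+\varepsilon)\mathcal M+C(\varepsilon,V)\Delta.$$

*Proof.* It suffices to treat finite subsets, translated to contain $0$. Take $b=1/\Delta$. Jensen's inequality and (9) give $|\log W(bS)-bEM|\le1/2$. Also $\int_\Delta^\infty H_\mu\le\Delta/4$ by (8). Now apply Theorem 6. ∎

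## 5 CONTINUOUS GAUSSIAN FIELDS

We now pass from the Wills functional to tail probabilities.

**Lemma 8** *Let $S$ be a separable centered Gaussian family with unit variances, ball dimension at most $V$, and supremum $M$. If $0<\varepsilon<1$ and $u\ge\max(1,2EM/\varepsilon^2)$, then, with $C=C(\varepsilon,V)$,*

$$(1-\varepsilon)^2\mathcal E_u(S)-C\le\log\frac{P(M>u)}{\Psi(u)}\le(1+\varepsilon)\mathcal E_u(S)+C.$$

*Proof.* By separability, it suffices to treat finitely many distinct variables $X_j$, with correlations $\rho_{jk}$. Let $\varphi$ be the standard normal density. As in (Chernozhukov, Chetverikov, and Kato 2015), $M$ has density $\varphi G$, where

$$G(x)=\sum_jP\big(X_k-\rho_{jk}X_j\le(1-\rho_{jk})x\text{ for all }k\big)$$

is nondecreasing. Thus $W(uS)=\int G(x)\varphi(x-u)\,dx$. Since $\varphi(x)/\varphi(x-u)$ is decreasing,

$$\max(1,G(u))\le\frac{P(M>u)}{\Psi(u)}\le2\int_u^\infty G(x)\varphi(x-u)\,dx\le2W(uS).$$

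Let $u'=(1-\varepsilon)u$, and split the integral for $W(u'S)$ at $u$. Using (9), we get

$$W(u'S)\le G(u)+e^{-\varepsilon^2u^2/2}W(uS)\le G(u)+1\le\frac{2P(M>u)}{\Psi(u)}.$$

Apply Theorem 6, and note that $\mathcal E_{u'}\ge(1-\varepsilon)\mathcal E_u$. ∎

Return to the field in (1). Let $T_0=\{t:\sigma(t)\ge1/2\}$, and let $X=f/\sigma$ on $T_0$. We identify subsets of $T_0$ with their images in $L^2$ under $X$. For $0\le v\le b^2$ and $c>0$, define

$$T(b,v)=\Big\{t:\sigma^2(t)\ge\frac{b^2}{b^2+2v}\Big\},\qquad\Lambda_c(b)=\sup_{0\le v\le b^2}\big\{c\,\mathcal E_b(T(b,v))-v\big\}.$$

**Theorem 9** *Let $f$ be a continuous centered Gaussian field on a compact metric space, with maximal variance one. Suppose that $X(T_0)$ has ball dimension at most $V$. Then for every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,V)$ such that, for all sufficiently large $b$,*

$$\Lambda_{1-\varepsilon}(b)-C\le\log N(b)\le\Lambda_{1+\varepsilon}(b)+C.$$

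*In particular, (3) holds if $\sigma\equiv1$ and $X(T)$ is infinite.*

*Proof.* Since $E\sup_{T_0}X<\infty$, Lemma 8 applies to all subsets of $T_0$ at all large levels.

For $0\le v\le b^2$, let $u_v=\sqrt{b^2+2v}$. If $X>u_v$ somewhere on $T(b,v)$, then $\sup f>b$. Moreover $\mathcal E_{u_v}\ge\mathcal E_b$, and $\Psi(u_v)\ge c_0e^{-v}\Psi(b)$ for an absolute $c_0>0$. Lemma 8 gives $\log N(b)\ge\Lambda_{(1-\varepsilon)^2}(b)-C$.

For the upper bound, (9) shows that the points outside $T(b,\varepsilon b^2)$ contribute $o(\Psi(b))$. Any other exceedance forces $X>u_j$ somewhere on $T(b,j+1)$, for some integer $0\le j\le\varepsilon b^2$. Here $\mathcal E_{u_j}\le(1+\varepsilon)\mathcal E_b$ and $\Psi(u_j)\le e^{-j}\Psi(b)$. Put $c=(1+\varepsilon)^2/(1-\varepsilon)$. Since $\Lambda_c\ge0$, the $j$th event has probability at most

$$\Psi(b)\exp\big((1+\varepsilon)^2\mathcal E_b(T(b,j+1))-j+C\big)\le\Psi(b)\exp\big(\Lambda_c(b)-\varepsilon j+C+1\big).$$

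Sum over $j$ and rename $\varepsilon$.

If $\sigma\equiv1$, then $\Lambda_c=c\,\mathcal E_b(T)$. By (8), this tends to infinity when $X(T)$ is infinite. ∎

## 6 FIELDS WITH DEFINABLE COVARIANCE

Fix an o-minimal structure on the real field (van den Dries 1998). This is a collection of "definable" sets that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and contains no subsets of the line other than finite unions of points and intervals. We use three standard facts:

- Definable families are VC classes (Laskowski 1992).
- A point can be chosen definably from each member of a definable family of nonempty sets.
- The members of a definable family of subsets of $[0,1]$ have boundedly many components, so their lengths are definable.

The way we extract exponents from integrals is related to (Maříková and Walsberg 2018).

**Theorem 10** *Let $T\subset\mathbb R^d$ be compact, and let $f$ be a continuous centered Gaussian field on $T$ with maximal variance one. Suppose that $T$ and the covariance are definable, and that $E(f(s)-f(t))^2\le C|s-t|^\alpha$ for some $\alpha>0$. Then there is $\mathfrak d\in[0,2d/\alpha]$ such that*

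$$P\Big(\sup_Tf>b\Big)=b^{\mathfrak d+o(1)}\Psi(b),\qquad\text{and}\qquad\mathfrak d=\lim_{b\to\infty}\frac{\Lambda_1(b)}{\log b}.$$

*Proof.* Assume that $T\subset[0,1]^d$. By (8), $H_\mu(r)\le(2d/\alpha)\log(1/r)+C$ for $r\le1$ and all $\mu$ on $T_0$. Theorem 9 therefore gives $\log N(b)=\Lambda_1(b)+o(\log b)$, and only $v=O(\log b)$ matters in $\Lambda_1$.

Put $x=b/\sqrt{\log b}$. For fixed $a\ge0$, the sets

$$S_x=T(b,a\log b)=\{t:\sigma^2(t)\ge x^2/(x^2+2a)\}$$

form a definable family. By monotonicity in $v$, the supremum over $a$ can be approximated on a finite grid. It thus suffices to show that $\mathcal E_b(S_x)/\log b$ converges.

*Step 1: reduction to finitely many kernels.* Fix an integer $\ell$, and let $A=2d/\alpha+1$. For $1\le j\le\ell$, put $r_j=j/(\ell b)$ and

$$k_j(t,z)=\max\big(e^{-|t-z|^2/2r_j^2},\,b^{-A}\big).$$

Let $\mathcal Z$ be the set of averages of $\ell$ points of $X(S_x)$. Define

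$$M(b)=\sup_\mu\frac1\ell\sum_{j=1}^\ell\;\inf_{\nu\text{ on }\mathcal Z}\int-\log k_j\nu\,d\mu .$$

The kernels are positive and uniformly continuous, so it makes no difference whether $\mu$ is required to be finitely supported. For large $b$ we have $|\mathcal E_b(S_x)-M(b)|\le C\ell^{-1}\log b$, with $C$ independent of $\ell$. There are three errors to check.

- By monotonicity, the Riemann sum differs from the integral by at most $b\int_0^{r_1}H_\mu$.
- Restricting $\nu$ to $\mathcal Z$ costs a factor of at most $1+1/\ell$. To see this, replace the optimal $z$ in Lemma 3 by the average of $\ell$ copies of $\theta$ drawn independently given $z$.
- Truncating the kernel changes the entropy by at most $\log2$. To see this, average $\nu$ with the uniform measure on a minimal $r_j$-net of $X(S_x)$.

*Step 2: a bounded number of iterations computes $M(b)$.* We adapt the algorithms of (Arimoto 1972) and (Blahut 1972). Let $\mu_0$ be the image of Lebesgue measure on $[0,1]^d$ under a definable nearest-point map to $S_x$, followed by $X$. Let $\nu_0$ be the law of the average of $\ell$ independent samples from $\mu_0$.

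By the Hölder condition, a ball of radius $b^{-3}$ centered in $X(S_x)$ or in $\mathcal Z$ has $\mu_0$- or $\nu_0$-mass, respectively, at least a fixed negative power of $b$. Hence there is $A'$ such that, for large $b$,

$$\sup F\le b^{A'}\int F \tag{18}$$

whenever $\log F$ is $O(b^2)$-Lipschitz. The integral is against $\mu_0$ or $\nu_0$, as appropriate. Each $\log k_j$ is $O(b^2)$-Lipschitz in both variables.

Fix an integer $L$. Given a measure $\mu$ and a kernel $k=k_j$, define probability measures by

$$d\nu_{i+1}=\phi_i\,d\nu_i,\qquad\phi_i(z)=\int\frac{k(t,z)}{k\nu_i(t)}\,\mu(dt),$$

and let $\bar\nu=L^{-1}\sum_{i<L}\nu_i$. The product $\prod_{i<L}\phi_i$ is a probability density with respect to $\nu_0$, so it is at most $b^{A'}$ by (18). The arithmetic–geometric mean inequality and Hölder's inequality then give $\int k(t,z)/k\bar\nu(t)\,\mu(dt)\le b^{A'/L}$ on $\mathcal Z$. By (5), for every $\mu'$ and every $\nu$ on $\mathcal Z$,

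$$\int-\log k\nu\,d\mu'\ge\int-\log k\bar\nu\,d\mu'-K(\mu'|\mu)-\frac{A'}L\log b. \tag{19}$$

Starting from $\mu_0$, let $\bar\nu_{i,j}$ be the result of this procedure for $\mu_i$ and $k_j$, and set

$$g_i=-\frac1\ell\sum_j\log k_j\bar\nu_{i,j},\qquad d\mu_{i+1}\propto e^{g_i}d\mu_i,\qquad\Xi(b)=\int e^{g_0+\dots+g_{L-1}}d\mu_0.$$

By the definition of $M$ and (18),

$$L\,M(b)\le\sup\sum_{i<L}g_i\le\log\Xi(b)+A'\log b.$$

On the other hand, (19) with $\mu=\mu_i$ and $\mu'=\mu_{i+1}$ gives $M(b)\ge\log\int e^{g_i}d\mu_i-(A'/L)\log b$. These logarithms sum to $\log\Xi(b)$. Therefore

$$\big|M(b)-L^{-1}\log\Xi(b)\big|\le(A'/L)\log b. \tag{20}$$

*Step 3: $\log\Xi(b)/\log b$ converges.* Call a positive function $F(b,y)$, with $y$ in a unit cube, *admissible* if it has the following two properties. First, $|\log F|=O(\log b)$ uniformly in $y$. Second, for every $\epsilon>0$ there is a definable $G(x,y)>0$ with $|\log F-\log G|\le\epsilon\log b$ for all $y$ and all large $b$.

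In the cube coordinates used to define $\mu_0$ and $\nu_0$, we have $k_j=b^{-c_j}$, where

$$c_j=\min\{A,\ \ell^2x^2|t-z|^2/2j^2\}$$

is definable. Round $c_j$ to finitely many rational values and replace the base $b$ by $x$. This shows that $k_j$ is admissible.

Admissibility is preserved by sums, products and rational powers. It is also preserved by integration over a coordinate $y_1$. Indeed, dyadic decomposition shows that $\int G\,dy_1$ is within a factor $O(\log b)$ of the definable function

$$\sup_{h>0}\ h\cdot\operatorname{length}\{y_1:G\ge h\}.$$

The function $\Xi$ is built from the kernels by a fixed number of these operations, so it is admissible.

For definable $G(x)$ and rational $p$, the sign of $G(x)-x^p$ is eventually constant. Thus $\log G/\log x$ converges whenever it is bounded, and so $\log\Xi/\log b$ converges. Let $L\to\infty$ in (20), and then let $\ell\to\infty$. ∎

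## 7 EXAMPLES

**Example 11** *Isotropic fields.* Let $f$ be continuous on $[0,1]^d$ with unit variance and correlation $1-\psi(|s-t|)$, where $\psi$ is nondecreasing and positive away from $0$. The balls are Euclidean, so Theorem 9 applies. Put

$$h(r)=\inf_{0<\delta\le1}\Big\{d\log\frac1\delta+\frac{\psi(\delta)}{2r^2}\Big\}.$$

Partitioning into cubes in (8) gives $H_\mu\le h+C$. In the other direction,

$$\iint e^{-\psi(|s-t|)/2r^2}ds\,dt\le C\sum_{k\ge0}\min(e^{-h(r)},e^{-dk})\le C(1+h(r))e^{-h(r)}.$$

Apply (8) to uniform measures on fine grids and use Fatou's lemma. This yields

$$\log N(b)\sim b\int_0^{1/b}h(r)\,dr .$$

For instance, if $\psi(\delta)\sim a(\log1/\delta)^{-p}$ with $p>1$, then $f$ satisfies no Hölder condition, and

$$\log P(\sup f>b)=-\frac{b^2}2+(1+o(1))\,\frac{d(p+1)^2}{p(p-1)}\Big(\frac{apb^2}{2d}\Big)^{1/(p+1)}.$$

For $d=1$ and $\psi(\delta)=\delta^\alpha$, the integral equals $\alpha^{-1}\log(\alpha e^3b^2/2)$ for large $b$. This agrees formally with the limit $\mathcal H_\alpha^\alpha/\alpha\to e^3/2$, as $\alpha\to0$, for Pickands' constant, proved in (Dębicki, Hashorva, and Rolski 2026).

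**Example 12** *An exponent that varies continuously.* Let $\kappa>1$. Let $g$ be a centered stationary Gaussian process with covariance $1/(1+u^2)$, and let $\xi$ be an independent standard normal variable. Put $f(0)=\xi$ and

$$f(t)=\sqrt{1-\kappa t^2}\,\xi+t\,g(1/t),\qquad0<t\le\kappa^{-1/2}.$$

The covariance is semialgebraic and continuous, hence Hölder. For $v=\frac12(\kappa-1)y^2\log b$ with $y>0$, we have $T(b,v)=[0,\tau]$, where $\tau\sim y\sqrt{\log b}/b$.

This set lies within distance $(1+o(1))\tau$ of $\xi$. The curve $X$ has length $O(\log1/r)$ on $[r,\tau]$, so the set is covered by $O(r^{-1}\log1/r)$ balls of radius $r$. It also contains the $b^{1-o(1)}$ points given by $1/t_i=1/\tau+i\log b$, for $0\le i\le1/(\tau\log^2b)$. Their squared mutual distances are at least $(2-o(1))\tau^2$. By (2) and (8),

$$\frac{\mathcal E_b(T(b,v))}{\log b}\to\int_0^1\min\Big(1,\frac{y^2}{2u^2}\Big)du.$$

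The limit is $\sqrt2y-y^2/2$ for $y\le\sqrt2$, and $1$ otherwise. Subtracting $(\kappa-1)y^2/2$ and maximizing over $y$ gives

$$P(\sup f>b)=b^{1/\kappa+o(1)}\Psi(b).$$

Thus every exponent in $(0,1)$ occurs in a single semialgebraic family of covariances.

**Example 13** *The VC condition cannot be dropped from Corollary 7.* Let $S=\{-1,1\}^n$ and let $\mu$ be uniform. Then $\theta$ is subgaussian, so (5) and Lemma 3 give $H_\mu(r)=n/2r^2$ for $r\ge1$. By monotonicity, $\int_0^\infty H_\mu\ge n$. However, the expected maximum is $n\sqrt{2/\pi}$, and the diameter is only $2\sqrt n$. Hence neither Corollary 7 nor Theorem 6 holds with a constant independent of $V$.
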